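# Value-oracle limits for h-hop independently submodular maximization with small curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected sensor placement can be modeled as maximizing an $h$-hop independent monotone submodular function over connected sets of at most $K$ nodes. For curvature $\alpha$, Lv, Wu, Xu and Yang obtained the ratio $\frac{1-e^{-\alpha}}{(2h+3)\alpha}$. We ask how far it can be improved with polynomially many value queries and unlimited computation. For every fixed $h\ge3$ and $0<\alpha\le1/2$, we prove that the best ratio in this model is $1-\alpha+\Theta(\alpha^2)$, with constants independent of $h$. For sufficiently small $\alpha$, therefore, neither $(1-e^{-\alpha})/\alpha$ nor $1-\alpha/e$ is attainable, and replacing the objective by a linear function is optimal to first order. The condition $h\ge3$ is necessary: for $h=2$ and the same range of $\alpha$, the best ratio is $1-\alpha+\Theta(\alpha)$.

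**Keywords:** Connected sensor problem; Curvature; Query lower bounds; Approximation algorithms

## 1. Introduction

A network of sensors or aerial base stations should serve many users while remaining connected. Two features of this task help an algorithm. Devices that are at least $h$ hops apart serve different users, so their contributions add. Each device may also keep a fraction $1-\alpha$ of its value regardless of the other devices. These features are called $h$-hop independence and curvature $\alpha$.

Lv et al. [1] use both to obtain the ratio
$$\frac1{2h+3}\cdot\frac{1-e^{-\alpha}}{\alpha}.$$
The first factor pays for connecting the chosen nodes. The second is the guarantee of the greedy algorithm under a cardinality constraint. One might hope that better ways of connecting nodes, even exhaustive search, would remove the first factor and keep the second, which is $1-\alpha/2+O(\alpha^2)$.

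There is a simple baseline. An algorithm can query the single nodes, treat the objective as additive, and solve the resulting linear problem exactly. This gives $1-\alpha$. We show that for $h\ge3$, polynomially many further queries improve on this baseline only by a term of order $\alpha^2$.

### 1.1. Main contributions

Let $\rho_h(\alpha)$ be the supremum of the ratios attainable in expectation with polynomially many value queries and unlimited computation.

- **A lower bound.** There are absolute constants $C,\theta>0$ such that $\rho_h(\alpha)\le1-\alpha+C\alpha^2$ for all $h\ge3$. The bound holds even with $2^{n^\theta}$ queries on $n$ nodes (Theorem 7). For $\alpha<1/(2C)$, it is smaller than $(1-e^{-\alpha})/\alpha$.
- **A matching guarantee.** For every fixed $h\ge2$ and $0<\alpha\le1/2$, we have $\rho_h(\alpha)\ge1-\alpha+\alpha^2/300$ (Theorem 10). The quadratic term thus has the correct order.
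- **The threshold in $h$.** For $0<\alpha\le1/2$, we have $\rho_2(\alpha)\ge1-\alpha+\alpha/40$ (Theorem 11). Also $\rho_1(\alpha)=1$, since 1-hop independent functions are additive.

The lower bound needs no complexity assumption. We do not optimize $C$, so the bound improves on earlier ones only for small $\alpha$. The two algorithms use exhaustive search, and their purpose is to show that the query bound is sharp.

Section 2 discusses earlier work, and Section 3 fixes the model and tools. Section 4 proves the lower bound, Section 5 gives the algorithms, and Section 6 concludes.

## 2. Related works

Kuo et al. [2] gave an $\Omega(1/\sqrt K)$-approximation for connected submodular maximization. Recent advances include the radius-dependent ratio of Cervenjak et al. [3] and the logarithmic approximation for submodular orienteering of Belgi and Nutov [4]. For budgeted connected domination, Khuller et al. [5] assigned greedy profits to the nodes and then solved a linear tree problem. Xu et al. [6] extended this method to $h$-hop independent functions, with ratio $(1-1/e)/(2h+3)$. Lv et al. [1] added curvature, and Wang et al. [7] obtained $(1-1/e)/(2h+2)$ for their version of the hop parameter.

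Under a cardinality constraint, the factor $(1-e^{-\alpha})/\alpha$ is due to Conforti and Cornuéjols [8]. Sviridenko, Vondrák and Ward [9] showed that the threshold for polynomially many queries is $1-\alpha/e$. Every objective on a complete graph is 2-hop independent, so their lower bound applies to all $h\ge2$. To our knowledge, it is the strongest previous query bound for fixed $h$ and curvature $\alpha$. The polylogarithmic hardness of group Steiner tree [10] does not concern a fixed hop parameter.

Our lower bound uses several known tools. The hidden function is a variant of the matroid rank functions of Balcan and Harvey [11], mixed with a linear function as in [9,12]. Graphs composed of large induced matchings go back to Ruzsa and Szemerédi [13], and we use the hypercube example (see [14]). We also use Dinur's assignment tester [15,16] and the expander replacement of Papadimitriou and Yannakakis [17]. Our algorithms build on the profit method of [5,6,1]. One of them samples from a repeatedly solved linear problem, in the spirit of random greedy [18].

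## 3. Problem formulation

### 3.1. System model

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes and hop distance $d$. A set is *feasible* if it has at most $K$ nodes and induces a connected subgraph. The objective $f$ is monotone and submodular, with $f(\emptyset)=0$. Write $f(A\mid B)=f(A\cup B)-f(B)$ and $w(v)=f(\{v\})$. Functions on nodes are extended additively to sets. We assume two properties.

- *$h$-hop independence:* $f(A\cup B)=f(A)+f(B)$ whenever $d(A,B)\ge h$.
- *Curvature at most $\alpha$:* $f(\{v\}\mid V\setminus\{v\})\ge(1-\alpha)w(v)$ for every $v$.

An algorithm knows $G,K,h,\alpha$, may query $f$ on any set, and must return a feasible set. The parameter $\alpha>0$ and all values are rational. A polynomial query bound is polynomial in $n$ and the encoding length of the values, with $h$ and $\alpha$ fixed.

### 3.2. Profit functions

Write
$$f=(1-\alpha)w+\alpha g.$$
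Then $g$ is monotone, submodular and $h$-hop independent. It satisfies $g(\{v\})=w(v)$ and $g\le f\le w$.

A *profit function* is a map $\gamma:V\to\mathbb R_{\ge0}$ with $\gamma(S)\le g(S)$ for all $S$. The *marginal vector* of an ordered set assigns to each of its nodes the gain in $g$ over its predecessors, and assigns zero to other nodes. By submodularity, it is a profit function.

**Lemma 1.** *Let $\alpha\le1/2$, $0<\delta<1$ and $w(O)=1$. Either $1-\alpha\ge(1-\alpha+\alpha\delta/2)f(O)$, or*
$$g(A)\ge w(A)-\delta\qquad\text{for all }A\subseteq O.\tag{1}$$

**Proof.** If $g(O)\le1-\delta$, then $f(O)\le1-\alpha\delta$, and $\frac{1-\alpha}{1-\alpha\delta}\ge1-\alpha+\alpha\delta/2$. Otherwise $g(A)\ge g(O)-w(O\setminus A)\ge w(A)-\delta$. ∎

The next lemma is the locality argument of [5,6,1].

**Lemma 2.** *Let $R=Q_1\cup\dots\cup Q_j$ and $Y\subseteq V$. Let $a$ be the sum of $f(Q_i\mid Q_1\cup\dots\cup Q_{i-1})$ over the indices with $d(Q_i,Y)<h$. Then $f(Y\mid R)\ge f(Y)-a$. The same holds with $g$ in place of $f$.*

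**Proof.** Let $R'$ be the union of the remaining sets $Q_i$. Submodularity gives $f(R)\le f(R')+a$. Monotonicity and independence give $f(Y\cup R)\ge f(Y)+f(R')$. ∎

### 3.3. Assignment testers

We use the following theorem of Dinur [15]; see also [16]. We state it with the constant-size alphabet encoded in bits and the constraints written as clauses.

**Assignment tester theorem.** *There are absolute constants $k_0$ and $\beta>0$ with the following property. For every satisfiable Boolean circuit, there is a CNF formula in its inputs and auxiliary variables, of size polynomial in the circuit size and with at most $k_0$ literals per clause, such that:*

1. *every accepted input extends to a satisfying assignment;*
2. *an assignment whose input part has relative Hamming distance $\xi$ from the set of accepted inputs violates at least a $\beta\xi$ fraction of the clauses.*

## 4. Lower bound

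### 4.1. Basic idea

Most of the value lies on paths of length $\Theta(1/\alpha)$, which we call tails. A set cover gadget imposes a constant penalty for each tail that is not part of the pattern of a codeword. The nonlinear part of the objective earns only a smaller constant on a tail, so leaving the pattern does not pay.

The nonlinear part is almost zero on every codeword except a hidden one. An algorithm that misses this word loses nearly an $\alpha$ fraction of the value of the tails. The gadget escapes this loss, but it holds only an $O(\alpha)$ fraction of the total value. This accounts for the term $O(\alpha^2)$.

The main difficulty is that different codewords must use almost disjoint sets of tails, while the gadget has only $O(1)$ valuable nodes per chosen tail. Induced matchings provide both properties.

### 4.2. Construction

The constants $C_0,C_1,C_2$ below are absolute. Put $t=\lceil1/\alpha\rceil\ge2$ and $q=8^{t^2}$. Let $m$ be sufficiently large in terms of $\alpha$.

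**The code.** Fix a linear code $\mathcal C\subseteq\mathbb F_q^m$ with $|\mathcal C|\ge2^m$ in which distinct words agree in at most $m/t^2$ positions. To see that one exists, take a random generator matrix with $\lceil m/\log_2q\rceil$ rows. The word of a nonzero message has more than $m/t^2$ zeros with probability at most $2^mq^{-m/t^2}=4^{-m}$, and there are at most $q2^m$ messages.

**The matchings.** Let $r$ be an integer to be chosen in Lemma 3, and put $N=rm2^{q-2}$. There are $4N$ *ports*
$$(j,i,u)\in[r]\times[m]\times\{0,1\}^{\mathbb F_q}.$$
An auxiliary graph $H$ joins $(j,i,u)$ to $(j,i,u')$ when $u$ and $u'$ differ in exactly one bit. For $c\in\mathcal C$, let
$$U_c=\Big\{(j,i,u):\ \sum_{a\ne c_i}u_a\text{ is even}\Big\},$$
and let $M_c$ consist of all edges of $H$ with both ends in $U_c$. Flipping bit $a$ of a port $(j,i,u)\in U_c$ stays in $U_c$ exactly when $a=c_i$. Hence $M_c$ is a perfect matching of $U_c$, and
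$$|M_c|=N,\qquad |M_c\cap M_{c'}|\le N/t^2\quad(c\ne c').\tag{2}$$

Pair each port with the port obtained by complementing all bits of $u$. Since $q-1$ is odd, $U_c$ contains exactly one port of each pair. Regard each pair as the two literals of a Boolean *port variable*. Let $\sigma_c$ be the assignment to these $2N$ variables whose false literals are the ports in $U_c$.

**Lemma 3.** *There are $r\le m^{C_0}$ and a CNF formula $\Psi$, whose variables include the port variables, with the following properties.*

1. *$\Psi$ has at most $C_0N$ variables and clauses, and each variable occurs in at most $C_0$ clauses.*
2. *Every $\sigma_c$ extends to a satisfying assignment.*
3. *An assignment that violates $v$ clauses differs from some $\sigma_c$ on at most $C_0v$ port variables.*

**Proof.** Consider the $n_0=m2^{q-1}$ port variables with a single value of $j$. Since $\mathcal C$ is linear, a circuit of size $O_\alpha(m^2)\le m^3$ accepts exactly the restrictions of the $\sigma_c$ to these variables. Let $\Psi_0$ be its assignment tester, and let $r$ be the number of clauses of $\Psi_0$.

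Take $n_0$ copies of each clause, giving $rn_0=2N$ clauses. Replace every occurrence of a variable by a fresh variable. The *cloud* of a variable of $\Psi_0$ consists of its fresh variables and, if it is an input, its $r$ port variables.

On each cloud, place a graph of absolutely bounded degree in which every set $A$ of at most half the vertices has at least $|A|$ outgoing edges. For each edge, add the two clauses expressing equality of its ends. The resulting formula satisfies properties 1 and 2.

Suppose an assignment violates $v$ clauses. By expansion, at most $v$ variables disagree with the majority of their cloud, with ties broken arbitrarily. The majority values therefore violate at most $2v$ of the $2N$ copied clauses, that is, at most a $v/N$ fraction of $\Psi_0$. Their input part is within relative distance $v/(\beta N)$ of an accepted input. Thus at most $v+2v/\beta$ port variables differ from the corresponding $\sigma_c$. ∎

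**The set system.** Let $\nu$ be the number of variables of $\Psi$. The universe $D$ has one element for each variable, each clause and each port. There are two kinds of sets.

- Each literal covers its variable and the clauses containing it. If the literal is a port, it also covers that port.
- Each edge of $H$, called a *selector*, covers its two ports.

For a family $\mathcal F$ of these sets, define
$$\Delta(\mathcal F)=|\mathcal F|+\#\{\text{elements not covered by }\mathcal F\}-\nu-N.$$

**Lemma 4.** *There is an absolute constant $C_1\ge2$ such that $|D|\le C_1N$ and the following hold.*

1. *For each $c\in\mathcal C$, some cover of $D$ has $\nu+N$ sets and contains $M_c$.*
2. *Every $\mathcal F$ has $\Delta(\mathcal F)\ge0$. Moreover, for some $c\in\mathcal C$, at most $C_1\Delta(\mathcal F)$ of its selectors lie outside $M_c$.*

**Proof.** The size bound follows from Lemma 3. For part 1, take $M_c$ and the true literals of a satisfying extension of $\sigma_c$.

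For part 2, adding a set that covers a new element does not increase $\Delta$. We may therefore assume that $\mathcal F$ is a cover. Suppose it contains $z$ selectors, and both literals of exactly $e$ variables. Then $\Delta=e+z-N$. Its literals cover at most $2N+e$ ports, so $2z\ge2N-e$. Hence $\Delta\ge e/2\ge0$.

For each variable, make one of its literals in $\mathcal F$ true. This assignment violates at most $C_0e$ clauses, so it differs from some $\sigma_c$ on at most $C_0^2e$ port variables. Consequently, the literals of $\mathcal F$ cover at most $(C_0^2+1)e$ ports of $U_c$.

A selector outside $M_c$ covers at most one port of $U_c$. If $\mathcal F$ has $z'$ such selectors, then
$$2z-z'\ge2N-(C_0^2+1)e.$$
Since $z-N\le\Delta$ and $e\le2\Delta$, we get $z'\le(2C_0^2+4)\Delta$. ∎

**The graph.** Assume $\alpha\le1/(2C_1)$, and put
$$L=\Big\lfloor\frac1{2C_1\alpha}\Big\rfloor\ge\frac1{4C_1\alpha},\qquad \mu=NL.$$
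The graph $G$ consists of:

- a hub;
- a node for each set, adjacent to the hub;
- a node for each element of $D$, adjacent to the sets covering it;
- for each selector, a *tail*, which is a path of $L$ new nodes with one end adjacent to the selector;
- for each pair of distinct tail nodes, a *relay* adjacent to exactly those two nodes.

The budget is $K=1+\nu+N+|D|+\mu$.

**The objective.** Let $Z$ be the set of all tail nodes, and let $Z_c$ be the union of the tails of $M_c$. By (2), $|Z_c|=\mu$ and $|Z_c\cap Z_{c'}|\le\mu/t^2$ for $c\ne c'$. Write $Z_J=\bigcup_{c\in J}Z_c$. For $A\subseteq Z$ and $\mathcal D\subseteq\mathcal C$, define
$$\psi(A,J)=|A\cup Z_J|-(1-2/t)\mu|J|,\qquad
g_{\mathcal D}(A)=\min\Big\{\mu,\ \min_{J\subseteq\mathcal D,\ |J|\le2t}\psi(A,J)\Big\}.$$
Finally, put
$$f_{\mathcal D}(S)=2|S\cap D|+(1-\alpha)|S\cap Z|+\alpha g_{\mathcal D}(S\cap Z).$$

### 4.3. Analysis

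**Lemma 5.** *Each $g_{\mathcal D}$ is monotone and submodular, vanishes on $\emptyset$, and equals $1$ on singletons. Moreover:*

1. *$g_{\mathcal C}(A)\le2\alpha\mu+|A\setminus Z_c|$ for all $A\subseteq Z$ and $c\in\mathcal C$;*
2. *$g_{\mathcal C\setminus\{c\}}(Z_c)=\mu$ for all $c\in\mathcal C$;*
3. *for each $A$, we have $g_{\mathcal C\setminus\{c\}}(A)=g_{\mathcal C}(A)$ for all but at most $t$ words $c$.*

**Proof.** For $|J|\le2t$, we have $|Z_J|\ge\mu|J|-\binom{|J|}2\mu/t^2\ge(1-1/t)\mu|J|$. Therefore
$$\psi(A,J)\ge|A\setminus Z_J|+\mu|J|/t.\tag{3}$$
Since $\psi(A,\emptyset)=|A|$ and $\mu\ge t$, this gives the values on $\emptyset$ and on singletons. Monotonicity is immediate. By (3), if $g_{\mathcal D}(A)<\mu$, then every minimizing $J$ has $|J|<t$.

For submodularity, first suppose that $A$ and $A'$ both have value below $\mu$, with minimizers $J$ and $J'$. Then $|J\cup J'|\le2t$. Also
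$$\psi(A,J)+\psi(A',J')\ge\psi(A\cup A',J\cup J')+\psi(A\cap A',J\cap J'),$$
because $(A\cap A')\cup Z_{J\cap J'}\subseteq(A\cup Z_J)\cap(A'\cup Z_{J'})$. This proves the submodular inequality for $A,A'$. If one of the two sets has value $\mu$, the inequality follows from monotonicity and $g_{\mathcal D}\le\mu$.

For part 1, take $J=\{c\}$ and use $1/t\le\alpha$. For part 2, if $c\notin J$, then $|Z_c\setminus Z_J|\ge\mu-\mu|J|/t^2$, so (3) gives $\psi(Z_c,J)\ge\mu$. For part 3, removing a word from $\mathcal C$ cannot decrease the value. It can increase the value only if $g_{\mathcal C}(A)<\mu$ and the word lies in a fixed minimizer, which has fewer than $t$ words. ∎

It follows that $f_{\mathcal D}$ is monotone and submodular with curvature at most $\alpha$. Its linearization is $w(S)=2|S\cap D|+|S\cap Z|$. Any two nodes of $Z$ are within two hops, so if $d(A,B)\ge3$, at most one of $A$ and $B$ meets $Z$. Hence $f_{\mathcal D}$ is $h$-hop independent for every $h\ge3$.

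**Lemma 6.** *Let $W=2|D|+\mu$. For each $c\in\mathcal C$, the optimum of $f_{\mathcal C\setminus\{c\}}$ is at least $W$. Every feasible $S$ satisfies*
$$f_{\mathcal C}(S)\le\big(1-\alpha+(8C_1^2+2)\alpha^2\big)W+2.$$

**Proof.** Take the hub, the cover from Lemma 4(1), all of $D$, and $Z_c$. This set is connected and has $K$ nodes. By Lemma 5(2), its value under $f_{\mathcal C\setminus\{c\}}$ is $W$.

For the second claim, we may assume $|S|\ge2$. Let $\mathcal F$ be the family of set nodes in $S$, let $\Delta=\Delta(\mathcal F)$, and let $x$ be the number of relays in $S$. By connectivity, $\mathcal F$ covers $S\cap D$. Thus $|S\cap D|-|\mathcal F|\le|D|-\nu-N-\Delta$, and
$$w(S)\le K+|S\cap D|-|\mathcal F|-x\le W+1-\Delta-x.\tag{4}$$

Let $c$ be given by Lemma 4(2). Unless $S$ lies inside one tail, every tail meeting $S$ has its selector or an adjacent relay in $S$. Hence $S$ meets at most $C_1\Delta+2x+1$ tails outside $Z_c$. Lemma 5(1) and $\alpha L\le1/(2C_1)$ give
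$$\alpha g_{\mathcal C}(S\cap Z)\le2\alpha^2\mu+\tfrac12(\Delta+x+1).\tag{5}$$

Substitute (4) and (5) into
$$f_{\mathcal C}(S)=(1-\alpha)w(S)+2\alpha|S\cap D|+\alpha g_{\mathcal C}(S\cap Z).$$
Since $1-\alpha\ge1/2$ and $\Delta+x\ge0$, we obtain
$$f_{\mathcal C}(S)\le(1-\alpha)W+2\alpha|D|+2\alpha^2\mu+2.$$
The claim follows from $|D|\le C_1\mu/L\le4C_1^2\alpha\mu$ and $\mu\le W$. ∎

**Theorem 7.** *There are absolute constants $C,\theta>0$ with the following property. Let $h\ge3$ and $0<\alpha\le1$. No randomized algorithm making at most $2^{n^\theta}$ value queries for all large $n$ guarantees an expected ratio above $1-\alpha+C\alpha^2$ on $h$-hop independent functions of curvature at most $\alpha$.*

**Proof.** Put $C=8C_1^2+3$. The claim is trivial for $\alpha\ge1/C$. For smaller $\alpha$, use the construction above. There are $2qN$ selectors, so $n=O_\alpha(N^2)\le m^{C_2}$ for large $m$. Put $\theta=1/(2C_2)$, so that the algorithm makes at most $2^{\sqrt m}$ queries.

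Choose $c\in\mathcal C$ uniformly, and give the algorithm $f_{\mathcal C\setminus\{c\}}$. Fix its random bits and consider its run on $f_{\mathcal C}$, counting the output as one more query. By Lemma 5(3), the two functions agree on all these queries except with probability at most
$$t\,(2^{\sqrt m}+1)\,2^{-m}=o(1).$$
When they agree, the algorithm returns the same set with the same value. By Lemma 6, its expected ratio, averaged over $c$, is at most $1-\alpha+(C-1)\alpha^2+o(1)$. For large $m$, some $c$ proves the theorem. ∎

The theorem also holds for integer-valued functions with positive singleton values. Add $|S|/n$ to each $f_{\mathcal D}(S)$, which changes values by at most one, and then clear denominators.

## 5. Approximation algorithms

Throughout this section, $h\ge2$ and $0<\alpha\le1/2$. We assume that $f$ is not identically zero.

### 5.1. Basic idea

Call a set *$b$-scattered* if it is a union of sets of size at most $b$ that are pairwise at distance at least $h$. By independence, its value is determined by queries of size at most $b$. For a list $\Gamma$ of profit functions, define
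$$\varphi_{\Gamma,b}(S)=(1-\alpha)w(S)+\alpha\max\Big\{\max_{\gamma\in\Gamma}\gamma(S),\ \max_{F\subseteq S,\ F\text{ is }b\text{-scattered}}g(F)\Big\}.$$
Then $\varphi_{\Gamma,b}\le f$. Once the small sets have been queried, $\varphi_{\Gamma,b}$ can be maximized over feasible sets without further queries.

If an optimal solution contains a scattered set of noticeable weight, this already beats $1-\alpha$. Otherwise, we show that small pieces of the solution can be exchanged for nearby sets of high profit. The exchange gains little if those sets overlap the solution. We therefore draw them from a distribution whose node frequencies themselves define a profit function. A large overlap then certifies a large value for the optimal solution.

### 5.2. Approximation algorithm

Put
$$\varepsilon=\frac{\alpha^2}{2500},\quad \ell=\Big\lceil\frac{4h+6}{\varepsilon}\Big\rceil,\quad M=\Big\lceil\frac{16(h+1)(3\ell+2)^2}{\varepsilon}\Big\rceil,\quad b=\Big\lceil\frac{M+h}{\varepsilon}\Big\rceil.$$
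Let $\mathcal Q$ be the family of nonempty sets of positive-weight nodes that lie in a connected set of size at most $M$. For $Q\in\mathcal Q$, let $\kappa(Q)$ be $h$ plus the size of a smallest connected superset of $Q$. For $y\in\mathbb R_{\ge0}^{\mathcal Q}$, put
$$\gamma^y(v)=\frac{w(v)}2\sum_{Q\ni v}y_Q.$$
Given a set $R$ and a price $\lambda>0$, consider the linear program
$$\max\Big\{\sum_Qy_Q\big(f(Q\mid R)-\lambda\kappa(Q)\big):\ y\ge0,\ \gamma^y\text{ is a profit function}\Big\}.\tag{6}$$
Its singleton constraints imply $\sum_Qy_Q\le2n$. Separation is a submodular minimization problem, so (6) can be solved with polynomially many queries [19].

**Algorithm 1.**

1. Query all sets of size at most $b$. Set $\Gamma=\emptyset$ and $w_{\max}=\max_vw(v)$.
2. For each price $\lambda=(1+\alpha/6)^jw_{\max}/(3n)$ with $j=0,1,\dots$ and $\lambda\le nw_{\max}$:
   - Set $R=\emptyset$ and perform $2n$ rounds. In each round, find an optimal $y$ for (6) and add $\gamma^y$ to $\Gamma$. Then draw at most one set, choosing $Q$ with probability $y_Q/(2n)$, and append its new nodes to $R$.
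   - Add the marginal vector of the ordered set $R$ to $\Gamma$.
3. Return a feasible set maximizing $\varphi_{\Gamma,b}$.

### 5.3. Algorithm analysis

**Lemma 8.** *For every nonempty connected set $O$, there are a nonempty connected set $B$ and connected pieces $P_1,\dots,P_k$, each meeting $B$ and having at most $M$ nodes, with the following properties. The set $O\setminus\bigcup_iP_i$ lies in $B$ and is a union of two $M$-scattered sets. Moreover, with $s=\sum_i(|P_i|+h)$,*
$$|B|+(1-\varepsilon)s\le|O|.\tag{7}$$

**Proof.** Consider all systems consisting of a nonempty connected set $B$ and connected pieces of size at most $M$ meeting $B$, which together contain $O$. Choose one minimizing
$$\Phi=|B|+(1-\varepsilon/2)s_0,\qquad s_0=\sum_i(|P_i|+h).$$
The system $B=O$ with no pieces shows that $\Phi\le|O|$. If $|B|\le M$, we are done.

Otherwise, partition the edges of a spanning tree $T$ of $B$ into subtrees, called *cells*, with between $\ell$ and $3\ell$ edges each. This can be done by repeatedly splitting off a subtree with between $\ell$ and $2\ell$ edges while keeping the rest connected. There are at least two cells. A *joint* is a node lying in several cells. The cells and joints form an incidence tree $\mathcal T$ whose leaves are cells.

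Anchor each piece at one of its nodes in $B$. A cell is *heavy* if the pieces anchored at its non-joint nodes have total size above $M/2$, and *light* otherwise. There are at most $2s_0/M$ heavy cells.

We can *detach* a light cell $A$ with at most two joints. To do so, delete its non-joint nodes from $B$, and merge $A$ and the pieces anchored at those nodes into one piece. This piece contains a joint and has at most $3\ell+1+M/2\le M$ nodes. The change in $\Phi$ is at most
$$-(|A|-2)+(1-\varepsilon/2)(|A|+h)\le h+2-\varepsilon\ell/2<-h.$$
By minimality, what remains of $B$ cannot be made connected by adding at most $h$ nodes. In particular, every leaf of $\mathcal T$ is heavy.

Call a cell *good* if it is light, has exactly two joints, and each of them lies in exactly two cells. In any tree, the degrees that are at least three sum to at most three times the number of leaves. Hence at most $8s_0/M$ cells are not good.

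Call a good cell *plain* if both cells that it meets are good. Any cell meets at most $3\ell+1$ other good cells. The cells that are not plain therefore contain at most $8(3\ell+2)^2s_0/M$ nodes. Add each of these nodes as a singleton piece. By the choice of $M$, the new total satisfies $s\le(1+\varepsilon/2)s_0$, which gives (7).

It remains to split the plain cells into two scattered sets. Suppose two disjoint plain cells $A,A'$ are at distance less than $h$. The cell $A''$ following $A$ on the path to $A'$ in $\mathcal T$ is good and differs from $A'$. Removing its edges and non-joint nodes from $T$ leaves two subtrees, one containing $A$ and the other containing $A'$. We could then detach $A''$ in the minimizing system and reconnect $B$ by a shortest path from $A$ to $A'$. This is a contradiction.

Thus disjoint plain cells are at distance at least $h$. The intersection graph of the plain cells is a forest, and a two-coloring of it gives the two scattered sets. ∎

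**Lemma 9.** *Apply Lemma 8 to a feasible set $O$, and put $Y=O\cap\bigcup_iP_i$. Suppose $\varepsilon s\ge M+h$. Let $Q_1,\dots,Q_j\in\mathcal Q$ satisfy $d(Q_i,Y)<h$ and $\sum_i\kappa(Q_i)=xs$. For every $p:V\to\mathbb R_{\ge0}$, some feasible $S$ satisfies*
$$p(S)\ge(1-x-2\varepsilon)\,p(O\cup Q_1\cup\dots\cup Q_j).$$

**Proof.** Assume $x+2\varepsilon<1$. Assign each $Q_i$ to a piece at distance less than $h$. It can be connected to that piece using at most $\kappa(Q_i)$ nodes, including its own.

Arrange the pieces around a circle of length $s$, giving $P_i$ an arc of length $|P_i|+h\le\varepsilon s$. Discard all pieces that meet a uniformly random arc of length $(x+\varepsilon)s$. Let $S$ consist of $B$, the remaining pieces, and the sets assigned to them together with their connections. This set is connected, and by (7),
$$|S|\le|B|+s-(x+\varepsilon)s+xs\le|O|.$$
Each piece is discarded with probability at most $x+2\varepsilon$. So each node of $O\cup Q_1\cup\dots\cup Q_j$ belongs to $S$ with probability at least $1-x-2\varepsilon$. Taking expectations proves the claim. ∎

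**Theorem 10.** *For fixed $h\ge2$ and $0<\alpha\le1/2$, Algorithm 1 makes polynomially many value queries and has expected ratio at least $1-\alpha+\alpha^2/300$.*

**Proof.** The query bound holds because $M$ and $b$ are constants. Write $\varphi=\varphi_{\Gamma,b}$, and let $\varphi^*$ be its maximum over feasible sets. Let $O$ be optimal, and scale so that $w(O)=1$. Then $f(O)\le1$ and $\varphi^*\ge1-\alpha$. Put $\delta=\alpha/56$.

*Step 1: reductions.* By Lemma 1, we may assume (1). If a $b$-scattered subset of $O$ has weight at least $2\delta$, then $\varphi(O)\ge1-\alpha+\alpha\delta$, and we are done. Assume there is no such subset.

Apply Lemma 8 and put $Y=O\cap\bigcup_iP_i$. Then $w(Y)\ge1-4\delta$, so $Y$ is not $b$-scattered. Hence $s\ge|Y|>b$, and Lemma 9 applies. Since $s\le2n$ and $1/n\le w_{\max}\le1$, one of the prices satisfies
$$1-2\alpha/3\le\lambda s\le1-\alpha/2.\tag{8}$$
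We study the rounds for this price.

*Step 2: a bound for each round.* Call $Q$ *near* if $d(Q,Y)<h$, and *far* otherwise. Let $a$, $x$ and $u$ be the sums of
$$f(Q\mid R),\qquad \kappa(Q)/s,\qquad w(Q\cap O),$$
respectively, over the near sets drawn so far. Each gain is evaluated at the time of its draw. In the current round, let $\bar a,\bar x,\bar u$ be the sums of the same quantities over all near sets, weighted by $y_Q$. The conditional expected increment of $(a,x,u)$ is $(\bar a,\bar x,\bar u)/(2n)$.

Let $\gamma^*$ be the marginal vector of any ordering of $O$, and put
$$Y'=\{v\in Y:\gamma^*(v)\ge w(v)/2>0\}.$$
Since $w(O)-\gamma^*(O)\le\delta$, we have $w(Y')\ge1-6\delta$. By (1), $f(Y')\ge1-7\delta=1-\alpha/8$. Partition $Y'$ into parts lying in distinct pieces. These parts belong to $\mathcal Q$, and their $\kappa$-values sum to at most $s$.

Keep the far coordinates of $y$, and replace its near coordinates by the indicator of this partition. The resulting vector $y'$ is feasible for (6). Indeed, if $U$ is the union of all far sets, independence gives, for every $A$,
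$$\gamma^{y'}(A)\le\gamma^y(A\cap U)+\gamma^*(A\cap Y')\le g(A\cap U)+g(A\cap Y')\le g(A).$$
The optimality of $y$, submodularity, Lemma 2 and (8) now yield
$$\bar a-\lambda s\bar x\ \ge\ f(Y'\mid R)-\lambda s\ \ge\ 3\alpha/8-a.\tag{9}$$

*Step 3: stopping.* In the analysis, stop counting rounds as soon as one of the following occurs:

- (i) the current round has $\gamma^y(O)\ge\alpha/16$, in which case its draw is not counted;
- (ii) $a\ge\alpha/10$;
- (iii) all $2n$ rounds have been counted.

Whether a round is counted is determined before its draw. In every counted round, $\bar a-\lambda s\bar x\ge\alpha/4$ by (9), and $\bar u\le2\gamma^y(O)\le\alpha/8$. Together with (8), these inequalities give
$$\bar a-(1-\alpha)\bar x-\bar u\ \ge\ \tfrac12(\bar a-\lambda s\bar x)+\tfrac\alpha3\bar x\ \ge\ \tfrac\alpha3\bar a.$$
From now on, $a,x,u$ denote the values at stopping. Summing the expected increments gives
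$$\mathbb E[a-(1-\alpha)x-u]\ge\tfrac\alpha3\,\mathbb E[a].\tag{10}$$

Lowering a coordinate preserves feasibility in (6), so every drawn set has $f(Q\mid R)\ge\lambda\kappa(Q)$. Before the last counted draw, the running value of $x$ is thus at most $\frac{\alpha}{10\lambda s}\le\frac{3\alpha}{20}$. That draw adds at most $\varepsilon$. Consequently $x+2\varepsilon\le\alpha/6$.

*Step 4: the exchange.* Let $\gamma\in\Gamma$ be the marginal vector of the final set $R$ for this price, and put $p=(1-\alpha)w+\alpha\gamma$. Then $(1-\alpha)w\le p\le w$, and $p(S)\le\varphi(S)$ for all $S$.

The union $X$ of the counted near draws has $p(X)\ge a$ and $p(X\cap O)\le u$. Hence $p(O\cup X)\ge1-\alpha+a-u$. Lemma 9 gives
$$\begin{aligned}\varphi^*&\ge(1-x-2\varepsilon)(1-\alpha+a-u)\\&\ge1-\alpha+\big(a-(1-\alpha)x-u\big)-\tfrac\alpha6a-2\varepsilon.\end{aligned}$$
By (10),
$$\mathbb E[\varphi^*]\ge1-\alpha+\tfrac\alpha6\,\mathbb E[a]-2\varepsilon.\tag{11}$$

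On event (i), we have $\varphi(O)\ge1-\alpha+\alpha^2/16$. If this event has probability at least $1/2$, then $\mathbb E[\varphi^*]\ge1-\alpha+\alpha^2/32$.

Otherwise, (ii) or (iii) has probability at least $1/4$. In the first case, $\mathbb E[a]\ge\alpha/40$. In the second case, $\mathbb E[a]\ge\alpha/16$, because $\bar a\ge\alpha/4$ in every counted round. In both cases, (11) gives
$$\mathbb E[\varphi^*]\ge1-\alpha+\frac{\alpha^2}{240}-\frac{\alpha^2}{1250}\ge1-\alpha+\frac{\alpha^2}{300}.\qquad∎$$

### 5.4. The case h = 2

The lower bound relies on relays, which allow two tails to interact without being adjacent. For $h=2$, a near node can be attached without a relay, and single-node exchanges give a larger gain.

**Algorithm 2.** For each node weight $\tau$, order the set $V_\tau=\{v:w(v)\ge\tau\}$ greedily by largest gain in $g$, and put its marginal vector $\gamma_\tau$ into $\Gamma$. Return a feasible set maximizing $\varphi_{\Gamma,1}$.

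**Theorem 11.** *For $h=2$ and $0<\alpha\le1/2$, Algorithm 2 makes $O(n^3)$ value queries and has ratio at least $1-\alpha+\alpha/40$.*

**Proof.** Each of the at most $n$ orderings takes $O(n^2)$ queries. Let $O$ be optimal with $w(O)=1$. By Lemma 1, we may assume (1) with $\delta=1/20$. An independent set $I$ of $G[O]$ is 1-scattered and has $g(I)=w(I)$. We may therefore also assume that every such set weighs less than $1/20$.

Let $T$ be a spanning tree of $G[O]$ with the largest possible number $s$ of leaves. Build a maximal independent set $I$ by scanning $O$ in order of nonincreasing weight. For every real $\tau>0$, the set $I_\tau=I\cap V_\tau$ dominates $O_\tau=O\cap V_\tau$.

Join each node of $O_\tau\setminus I_\tau$ to a neighbor in $I_\tau$, and extend this forest to a spanning tree of $G[O]$. That tree has at least
$$\sum_{v\in I_\tau}(\deg v-2)\ge|O_\tau|-3|I_\tau|$$
leaves. Hence $|O_\tau|-s\le3|I_\tau|$. The weight outside the $s$ heaviest nodes of $O$ is therefore
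$$\int_0^\infty\max\{|O_\tau|-s,0\}\,d\tau\le3w(I)<3/20.$$

Each node of $O$ weighs less than $1/20$, so $s\ge18$ and $k=\lfloor s/3\rfloor\ge3s/10$. By (1), the set $Y$ of the $k$ heaviest nodes of $O$ satisfies
$$g(Y)\ge\tfrac3{10}\cdot\tfrac{17}{20}-\tfrac1{20}\ge\tfrac15.$$

Now let $\tau$ be the weight of the $2k$-th lightest leaf of $T$. At least $k$ leaves have weight at least $\tau$, so $Y\subseteq V_\tau$. Let $X$ consist of the first $k$ nodes in the greedy order of $V_\tau$ that are within one hop of $Y$. By the greedy choice and Lemma 2, each $v\in X$ has
$$\gamma_\tau(v)\ge\big(g(Y)-\gamma_\tau(X)\big)/k.$$
Summing gives $\gamma_\tau(X)\ge g(Y)/2\ge1/10$.

Protect each node of $X\cap O$, and one neighbor in $Y$ of each node of $X\setminus O$. At most $k$ nodes are protected. Delete $|X\setminus O|$ unprotected nodes among the $2k$ lightest leaves of $T$, and add $X\setminus O$. The resulting set $S$ is feasible, contains $X$, and has $w(S)\ge1$. Thus $\varphi_{\Gamma,1}(S)\ge1-\alpha+\alpha/10$. ∎

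## 6. Conclusion

With polynomially many value queries and unlimited computation, and for $0<\alpha\le1/2$, the optimal ratio is
$$\rho_h(\alpha)=\begin{cases}1,&h=1,\\ 1-\alpha+\Theta(\alpha),&h=2,\\ 1-\alpha+\Theta(\alpha^2),&h\ge3\text{ fixed}.\end{cases}$$
For $h\ge3$ and sufficiently small curvature, no polynomial-query algorithm can remove the factor $2h+3$ from the guarantee of [1] while keeping its curvature factor.

Three questions remain. The first is the exact constant in the quadratic term. The second is whether $\rho_2(\alpha)=1-\alpha/e$. The third is whether the lower bound persists for coverage objectives, since our construction uses more general submodular functions.
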